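# Linear Contextual Bandits with Hybrid Payoff: Sparse Features Are Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the sparsity of feature vectors can help in linear contextual bandits with hybrid rewards. Das and Sinha (2024) proposed scaling exploration with the number $s$ of nonzero feature entries instead of the number $d$ of parameters. This points to regret $\tilde O(\sqrt{sdT})$ over $T$ rounds. We show that no algorithm guarantees such a rate when contexts may react to past rewards. With six nonzero entries per feature vector, all vectors drawn from a known catalogue of size at most $d^3$, the minimax regret is at least $\sqrt{dT}\,e^{\Omega(\sqrt{\log d})}$. For dense catalogues of the same size it is $\tilde\Omega(d^{5/8}\sqrt T)$. Both bounds come from a result that is tight up to constants. If the contexts of the $K$ arms are set $L$ times, then over a wide range of $L$ the minimax regret is $\Theta(\sqrt{LKT})$. It is then optimal to ignore the features and discard all data at every change. The proof shows that three arm-specific features can erase what rewards say about the shared parameter.

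**Keywords:** Linear Contextual Bandits, Hybrid Payoff, Sparse Features, Lower Bounds

## 1 Introduction

In the hybrid model of Li et al. (2010), the reward of each of $K$ arms is linear in $d_1$ shared parameters and $d_2$ parameters of its own. Stacking these gives a linear bandit of dimension $d=d_1+d_2K$ whose feature vectors are mostly zero. Das and Sinha (2024) asked whether exploration can be governed by the number of nonzero entries. Their algorithm HyLinUCB is built on this idea, and they analyze it under a diversity assumption on the pulled arms.

The idea suggests a natural target. Up to discretization, there are only $N=(dT)^{O(s)}$ vectors with $s$ nonzero entries, and a fixed set of $N$ actions admits regret $\tilde O(\sqrt{dT\log N})$. One might expect the same rate whenever actions come from a fixed catalogue, however the available ones are selected. This would give $\tilde O(\sqrt{sdT})$ regret with no diversity assumption. We show that this expectation fails, already within the hybrid model.

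### 1.1 Our Contributions

1. **Sparse features.** For every $s\ge6$, we prove a lower bound of $\sqrt{dT}\,e^{\Omega(\sqrt{\log s\log d})}$ for $s$-sparse features (Theorem 1). No guarantee of the form $f(s)\,\mathrm{polylog}(dT)\sqrt{dT}$ is possible, for any function $f$.

2. **Small catalogues.** With $d_2=3$ and a known catalogue of at most $d^3$ vectors, we prove a lower bound of $\tilde\Omega(d_1^{1/8}\sqrt{KT})$ (Theorem 2). Thus linear bandits with a polynomial-size action set and adaptive availability have regret $\tilde\Omega(d^{5/8}\sqrt T)$ (Corollary 3).

3. **A tight price for each context change.** In both cases we determine the minimax regret, up to universal constants, when the contexts are set $L$ times and $L$ is below an explicit threshold. It equals the regret of $L$ unrelated $K$-armed bandits, although there are only $d$ parameters.

### 1.2 Additional Remarks on Contributions

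**Two meanings of sparsity.** Das and Sinha count all $d_1$ shared coordinates as nonzero. With that count, $s=d_1+d_2$, the target rate is attainable by a routine argument (Proposition 6). Our lower bounds show that this is due to the small shared block. A small number of nonzero entries does not suffice.

**Diversity assumption.** We keep their boundedness assumption and do not impose their diversity assumption. Our results therefore do not contradict their theorems. They limit what sparsity alone can deliver.

**Constants.** The separations are asymptotic in $d$, and we have not optimized constants.

### 1.3 Related Work

For contexts fixed in advance, SupLinUCB has regret $\tilde O(\sqrt{dT})$ (Auer, 2002; Chu et al., 2011). Lower bounds for such contexts, including that of Li et al. (2019), can therefore exceed $\sqrt{dT}$ only by logarithmic factors. To our knowledge, no stronger lower bound was known for constant sparsity or polynomial-size catalogues.

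For adaptive contexts, OFUL has regret $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011) and SquareCB has regret $\tilde O(\sqrt{dKT})$ (Foster and Rakhlin, 2020). The closest work is Jin (2026), who proves that the minimax rate for unrestricted adaptive contexts is $\tilde\Theta(K^{1/4}\sqrt{dT})$ when $K\le d$. Like Jin, we divide time into phases with one hidden good arm each. Jin's environment draws dense Gaussian features and aligns the good arm with the current estimation error. A small catalogue does not offer such directions: under a Gaussian posterior, the largest error among $N$ fixed vectors is $O(\sqrt{\log N})$ standard deviations. We instead fix the good directions in advance and keep the learner ignorant of them.

Khamaru et al. (2021), Lin et al. (2023) and Lattimore (2023) show that adaptive covariates can inflate the error in estimating one coefficient by a factor that grows with the dimension. We exploit the same phenomenon, but against a learner who chooses what to sample. Hamidi and Bayati (2020) and Ben Yahmed et al. (2026) study reduced exploration for particular algorithms, whereas our bounds apply to all algorithms.

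Several tools are borrowed. Nearly orthogonal features hide a good arm in Du et al. (2020) and Lattimore et al. (2020). Our sparse substitute is a signed form of the canonical completion of Koetter and Vontobel (2003). Specifying an environment through a martingale of posteriors is the splitting idea of Aumann and Maschler (1995). Steering a path functional by switching between Brownian couplings is in the spirit of Ben Arous et al. (1995).

## 2 Problem Formulation

**Notations.** We write $[K]=\{1,\dots,K\}$ and use $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. A vector is $s$-sparse if it has at most $s$ nonzero entries. For a continuous vector martingale $v$, $[v]$ is its matrix of quadratic covariations.

**Hybrid rewards.** The unknown parameters are $\theta\in\mathbb R^{d_1}$ and $\beta_1,\dots,\beta_K\in\mathbb R^{d_2}$. In round $t$, the learner sees a context $(x_{i,t},z_{i,t})_{i\in[K]}$, pulls an arm $i_t$, and receives
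$$r_t=\mu_{i_t,t}+\eta_t,\qquad \mu_{i,t}=\langle x_{i,t},\theta\rangle+\langle z_{i,t},\beta_i\rangle .$$
The $\eta_t$ are independent $\mathcal N(0,1)$ variables. Each of $\theta,\beta_i,x_{i,t},z_{i,t}$ has norm at most 1. The regret is
$$\mathrm{Reg}(T)=\sum_{t\le T}\big(\max_i\mu_{i,t}-\mu_{i_t,t}\big).$$

An *instance* consists of the parameters and a deterministic measurable rule that maps past arms and rewards to the next context. The learner is not told the rule. As in Jin (2026), the worst case is taken jointly over parameters and rules.

**Reduction to the shared setting.** Let $\mathcal P(i,x,z)\in\mathbb R^d$ have $x$ in the shared block, $z$ in the block of arm $i$, and zeros elsewhere. With $\phi=(\theta,\beta_1,\dots,\beta_K)$, we have $\mu_{i,t}=\langle\mathcal P(i,x_{i,t},z_{i,t}),\phi\rangle$.

**Catalogues and phases.** An instance has *catalogue* $\mathcal C\subset\mathbb R^d$ if every $\mathcal P(i,x_{i,t},z_{i,t})$ lies in $\mathcal C$. It has $L$ *phases* if the context is set in rounds $1,n+1,\dots,(L-1)n+1$, where $n=\lfloor T/L\rfloor$, and is otherwise unchanged. Let $\mathrm{Reg}^*(T,\mathcal C,L)$ be the minimax expected regret over these instances. The learner may be randomized and may know $T$, $\mathcal C$ and $L$.

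## 3 Lower Bounds and Analysis

### 3.1 Sparse Features and Small Catalogues

Both main theorems establish the two-sided bound
$$\frac{\sqrt{LKT}}{200}\le \mathrm{Reg}^*(T,\mathcal C,L)\le43\sqrt{LKT}.\tag{1}$$

**Theorem 1 (Sparse features).** *Let $d_1=K$ exceed a universal constant, and let $d_2=3$ and $6\le s\le d=4K$. There is a catalogue of at most $d^3$ vectors, all $s$-sparse, for which (1) holds whenever $T\ge d^3$ and*
$$1\le L\le\exp\big(\tfrac1{100}\sqrt{\log s\log d}\big).$$

**Theorem 2 (Small catalogues).** *Let $K\ge16$, $d_2=3$ and $d_1\ge C\log^6d$, where $C$ is a universal constant. There is a catalogue of at most $d^3$ vectors for which (1) holds whenever $T\ge d^3$ and*
$$1\le L\le d_1^{1/4}\big/\big(250\sqrt{\log d}\big).$$

**Corollary 3 (Shared setting).** *Let $d$ be a large multiple of 4 and $T\ge d^3$. Consider linear bandits with parameter and actions in the unit ball of $\mathbb R^d$, where each round offers at most $d/4$ actions chosen adaptively from a known set of size at most $d^3$. For some such set, the minimax regret is $\Omega(d^{5/8}\sqrt T/\log^{1/4}d)$. For some such set of 6-sparse vectors, it is at least $\sqrt{dT}\,e^{\Omega(\sqrt{\log d})}$.*

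Appendix B derives these results from the following construction.

### 3.2 The Masking Construction

**Definition 4.** A *$(\Lambda,\epsilon,U)$-system* consists of vectors $x_i^k,w_i^k\in\mathbb R^{d_1}$, for $k\in[\Lambda]$ and $i\in[K]$, such that
$$\|x_i^k\|\le1,\quad\|w_i^k\|\le U,\quad\langle x_i^k,w_i^k\rangle=1,\quad|\langle x_i^k,w_j^l\rangle|\le\epsilon\ \text{ for }(k,i)\ne(l,j).$$

Put $q=\lceil3\sqrt K\rceil$ and $\mathcal Z=\{\frac12(1,y):y\in q^{-1}\mathbb Z^2,\ \|y\|\le1\}$. The catalogue of a system is
$$\mathcal C=\{0\}\cup\{\mathcal P(i,x_i^k,z):i\in[K],\ k\in[\Lambda],\ z\in\mathcal Z\}.$$
For $K\ge16$ we have $|\mathcal Z|\le49K$, so $|\mathcal C|\le50\Lambda K^2$.

**Theorem 5 (Regret under masking).** *Let $K\ge16$ and $d_2=3$. Suppose that a $(\Lambda,\epsilon,U)$-system satisfies*
$$\Lambda\ge1200\log(8K),\qquad\epsilon\le\frac{10^{-4}}{\Lambda^2\sqrt{\log(64\Lambda K)}}.\tag{2}$$
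*Then its catalogue satisfies (1) for all $1\le L\le\Lambda$ and $T\ge K\Lambda^3U^2$.*

The idea is to take $\theta=\Delta\sum_k\pm w^k_{J_k}$ with random indices $J_k$, so that one arm stands out in each phase. Since the system is only approximately biorthogonal, $J_k$ also leaves a small trace on the rewards of earlier phases. With oblivious contexts, the learner could pool these traces.

The environment cancels them using the arm-specific features. It moves each $z_i$ along a path correlated with the part of $\beta_i$ that the learner has not yet learned. To the learner, this path is an ordinary Brownian motion. The correlation shifts the conditional mean of $\langle z_i,\beta_i\rangle$ by the negative of the trace. The main difficulty is to keep the conditional covariance from revealing the trace instead. Lemma 7 resolves this exactly. The proof is in Appendix A.

### 3.3 A Small Shared Block

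For comparison, standard tools give the target rate when all shared coordinates are counted. The proof is in Appendix C.

**Proposition 6.** *For $T\ge2$, LinUCB with separate coefficients for the shared and arm-specific parts of its bonus has expected regret $O(\sqrt{(d_1+d_2)dT}\log(KT))$ on every instance.*

## 4 Conclusion and Future Work

Neither constant feature sparsity nor a known polynomial-size catalogue restores $\tilde O(\sqrt{dT})$ regret under adaptive contexts. In the ranges of Theorems 1 and 2, each context change can cost as much as starting over.

With an unlimited number of changes, we do not know whether our lower bounds are tight. The upper bound of Jin (2026) gives $\tilde O(d^{3/4}\sqrt T)$ for these problems. In particular, we leave open whether constant sparsity permits regret $d^{1/2+o(1)}\sqrt T$ at polynomial horizons, and what happens for $2\le s\le5$.

## A Regret Analysis of the Masking Construction

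**Notations.** Let $\tau=10^{-3}$. The variable $u\in[0,\tau]$ is an internal clock of the environment. A *driving path* is a pair $(Y,B)$ of independent standard Brownian motions started at 0, with $Y$ in $\mathbb R^2$ and $B$ in $\mathbb R$. Let
$$dR=dB+\frac{du}{2R},\qquad R_0=1,$$
and let $\zeta$ be the first time that $\|Y\|=1$ or $|R-1|=1/2$. Define
$$\Gamma_u=\int_0^{u\wedge\zeta}\begin{pmatrix}R^2+\|Y\|^2&-Y^\top\\-Y&I_2\end{pmatrix}du'.$$
The integrand is positive semidefinite with trace at most 6, so $\operatorname{tr}\Gamma_\tau\le6\tau$. Up to time $\zeta$ we have $|R-1|\le|B|+\tau$. Doob's inequality therefore gives
$$\mathbb P(\zeta\le\tau)\le\mathbb P(\sup\|Y\|\ge1)+\mathbb P(\sup|B|\ge\tfrac14)\le18\tau\le\tfrac1{16}.\tag{3}$$

### A.1 Proof of Theorem 5

We use two lemmas, proved in Appendix A.2.

**Lemma 7 (Masking).** *For every piecewise constant $a:[0,\tau]\to\{\pm1\}$, there is a continuous martingale $v^a=(\nu,\psi)\in\mathbb R\times\mathbb R^2$, adapted to $(Y,B)$ and stopped at $\zeta$, such that:*

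1. *$v^a_0=(0,1,0)$ and $\|\psi\|\le3/2$;*
2. *$\langle(1,Y_u),v^a_u\rangle=\int_0^ua$ for all $u\le\zeta\wedge\tau$;*
3. *$[v^a]=\Gamma$, which does not depend on $a$.*

**Lemma 8 (Gaussian splitting).** *Let $M$ be a continuous vector martingale on $[0,u]$ with $M_0=0$ and $[M]_u\preceq\Sigma$, for a fixed matrix $\Sigma$. Suppose that, given its path, $\beta\sim\mathcal N(m+M_u,\Sigma-[M]_u)$. Then $\beta\sim\mathcal N(m,\Sigma)$.*

**Upper bound.** Over $n'$ rounds of a 1-subgaussian $K$-armed bandit, MOSS (Audibert and Bubeck, 2009) has expected regret at most $39\sqrt{Kn'}$ plus the sum of the gaps (Lattimore and Szepesvári, 2020, Theorem 9.1). Restarting it in every phase gives at most $39\sqrt{LKT}+4KL\le43\sqrt{LKT}$.

For the lower bound, fix an algorithm, viewed as a sequence of kernels from observed histories to arms. We build a random instance and then fix its randomness. Set
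$$\Delta=\tfrac18\sqrt{K/n},\qquad\sigma=\Delta/\sqrt\Lambda,\qquad N=16T/K,\qquad u_k=k\tau/L.$$
Since $n\ge T/(2L)$,
$$\Delta^2\le\frac{KL}{32T},\qquad T\sigma^2\le\frac K{32},\qquad N\sigma^2\le\frac12.\tag{4}$$

**Step 1: the parameters.** Draw a secret $\omega=(J_k,\chi_k)_{k\le L}$ uniformly from $([K]\times\{\pm1\})^L$, and put
$$\theta=\Delta\sum_{k\le L}\chi_kw^k_{J_k}.$$
Then $\|\theta\|^2\le\Delta^2L^2U^2\le1/32$. Define the traces $c_i^k$ by $c_i^0=0$ and
$$\langle x_i^k,\theta\rangle=\Delta\chi_k\mathbf 1\{i=J_k\}+c_i^k .$$
Call $\omega$ *good* if $|c_i^k|\le\sigma\tau/(2L)$ for all $i\in[K]$ and $k\in[L]$.

Given the indices, each trace is a sum of $L$ independent symmetric terms bounded by $\Delta\epsilon$. By Hoeffding's inequality and a union bound, all traces have magnitude at most $\Delta\epsilon\sqrt{2L\log(64LK)}$ with probability at least $31/32$. By (2), $\omega$ is then good.

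Independently, draw $\beta_1,\dots,\beta_K$ i.i.d. from $\mathcal N(2\sigma(0,1,0),\sigma^2I_3)$. By Gaussian concentration and (2), with probability at least $7/8$,
$$\max_i\|\beta_i\|\le\sigma\big(2+\sqrt3+\sqrt{2\log(8K)}\big)\le3\sigma\sqrt{2\log(8K)}\le\Delta/8.\tag{5}$$

If $\omega$ is not good, let all features be zero. Otherwise, for each arm choose a piecewise constant $a_i:[0,\tau]\to\{\pm1\}$ with
$$\sigma\int_0^{u_k}a_i=-c_i^k\qquad\text{for all }k\le L.\tag{6}$$
This is possible because $|c_i^k-c_i^{k-1}|\le\sigma(u_k-u_{k-1})$.

**Step 2: the contexts.** Fix a good $\omega$. Each arm has its own driving path, with associated $\zeta_i$ and $\Gamma_i$. Before phase $k$, the environment extends all paths from $u_{k-1}$ to $u_k$, in a way specified below.

Arm $i$ is *live* in phase $k$ if $\zeta_i>u_k$ and it was pulled fewer than $N$ times before that phase. A live arm receives the features
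$$x=x_i^k,\qquad z=\tfrac12(1,\tilde Y_{i,u_k}),$$
where $\tilde Y$ rounds each coordinate of $Y$ toward zero to a multiple of $1/q$. Other arms receive zero features. All features thus lie in the catalogue.

Let $H$ be the *extended history*: the arms, rewards and portions of driving paths generated so far. We maintain the following invariant.

> **(I)** Given $\omega$ and $H$, the $\beta_i$ are independent, and $\beta_i\sim\mathcal N(m_i+2\sigma v_i,\Sigma_i)$.

Initially $m_i=0$, $v_i=(0,1,0)$ and $\Sigma_i=\sigma^2I_3$. There are two kinds of update.

*Before phase $k$.* Consider an auxiliary experiment. Given $H$, extend the paths by fresh independent Brownian increments, denoted collectively by $G$. For every arm with fewer than $N$ pulls, set
$$v_i\leftarrow v^{a_i}_{u_k},\qquad\Sigma_i\leftarrow\Sigma_i-4\sigma^2(\Gamma_{i,u_k}-\Gamma_{i,u_{k-1}}).\tag{7}$$
Leave everything else unchanged. Then draw the $\beta_i$ independently from the Gaussians in (I). We check in (10) that the updated covariances are positive definite.

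By Lemma 7(3) and Lemma 8, applied to each arm conditionally on $H$, the pair $(H,\beta)$ has the same law in this experiment as it had before the update.

The actual environment keeps $\beta$ fixed. It samples $G$ from the regular conditional law of $G$ given $(H,\beta)$ in the auxiliary experiment. The triple $(H,\beta,G)$ then has exactly the auxiliary law. Hence (I) persists, and $G$ consists of fresh Brownian increments once $\beta$ is integrated out.

*At a pull.* The choice of arm depends only on the observed history, so it preserves (I). Suppose a live arm $i$ with feature $z$ is pulled in round $t$ of phase $k$. By Lemma 7(1,2) and (6),
$$2\sigma\langle z,v_i\rangle=-c_i^k+\varrho_t,\qquad|\varrho_t|=\sigma|\langle\tilde Y-Y,\psi\rangle|\le3\sigma/q.$$
The trace therefore cancels. Put $g_t=\Delta\chi_k\mathbf 1\{i=J_k\}+\varrho_t$ and $h_t=z^\top\Sigma_iz$. Given $\omega$, the extended history and the arm,
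$$r_t\sim\mathcal N\big(g_t+\langle z,m_i\rangle,\ 1+h_t\big).\tag{8}$$
Gaussian conditioning preserves (I), with
$$m_i\leftarrow m_i+\frac{\Sigma_iz}{1+h_t}\big(r_t-g_t-\langle z,m_i\rangle\big),\qquad\Sigma_i\leftarrow\Sigma_i-\frac{\Sigma_izz^\top\Sigma_i}{1+h_t}.\tag{9}$$
If the arm is not live, (8) and (9) hold with $z=0$ and $g_t=0$.

*The covariances.* Update (9) preserves positive definiteness and subtracts a matrix of norm at most $\sigma^4$. Update (7) is applied only to arms with fewer than $N$ pulls. So after each application of (7),
$$\Sigma_i\succeq(1-N\sigma^2-24\tau)\sigma^2I_3\succeq\tfrac13\sigma^2I_3.\tag{10}$$
Note that the contexts and the matrices $\Sigma_i$ are functions of $H$ that do not involve $\omega$.

**Step 3: the information about $J_k$.** Fix $k$. Let $P_\omega$ be the law of the extended history through round $kn$, with $\beta$ integrated out. It is generated by fresh Brownian increments, the algorithm's kernels, and (7)–(9).

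Define a reference law $Q$ by the same recursions, with $g_t$ replaced by $g'_t$. In phase $l<k$, set $g'_t=\Delta\chi_l\mathbf 1\{i_t=J_l\text{ and }i_t\text{ is live}\}$. In phase $k$, set $g'_t=0$. The $v_i$ play no role in $Q$. Thus $Q$ is defined for every secret, good or not, and depends only on $(J_l,\chi_l)_{l<k}$.

Let $n_k(j)$ count the pulls of arm $j$ in rounds $(k-1)n+1,\dots,kn$.

**Lemma 9.** *For every good $\omega$,*
$$\mathrm{KL}(Q\,\|\,P_\omega)\le\kappa:=2\Delta^2\,\mathbb E_Q[n_k(J_k)]+\tfrac1{16}.$$

*Proof.* Run both recursions on the same extended history. They share the matrices $\Sigma_i$. Let $m'_i$ be the means computed under $Q$, and put
$$D_i=m_i-m_i',\qquad\delta_t=g_t-g_t',\qquad b_t=\delta_t+\langle z,D_{i_t}\rangle.$$
Only the reward kernels differ, so the chain rule gives
$$\mathrm{KL}(Q\,\|\,P_\omega)=\tfrac12\,\mathbb E_Q\sum_{t\le kn}\frac{b_t^2}{1+h_t}.$$

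Fix an arm and track $\Phi=D^\top\Sigma^{-1}D$, which starts at 0. A pull replaces $D$ by $D-\Sigma z\,b_t/(1+h_t)$ and $\Sigma^{-1}$ by $\Sigma^{-1}+zz^\top$. Expanding gives
$$\Phi_{\rm new}=\Phi+\delta_t^2-\frac{b_t^2}{1+h_t}.$$

At update (7) before phase $l$, inequality (10) gives $\Sigma_{\rm old}\preceq(1+\alpha_l)\Sigma_{\rm new}$, where $\alpha_l=12\operatorname{tr}(\Gamma_{u_l}-\Gamma_{u_{l-1}})$. So $\Phi$ increases by at most $\alpha_l\Phi$. Moreover, $\sum_l\alpha_l\le72\tau\le1/2$.

Let $A$ be the sum of $\delta_t^2$ over this arm's pulls, and let $\Phi^*$ be the largest value of $\Phi$. Then $\Phi^*\le A+\Phi^*/2$. Since $\Phi\ge0$, summing over the same pulls gives
$$\sum_t\frac{b_t^2}{1+h_t}\le A+\frac{\Phi^*}2\le2A.$$
Summing over arms,
$$\mathrm{KL}(Q\,\|\,P_\omega)\le\mathbb E_Q\sum_{t\le kn}\delta_t^2\le2\Delta^2\,\mathbb E_Q[n_k(J_k)]+\frac{18T\sigma^2}{q^2}.$$
The last term is at most $1/16$ by (4). ∎

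**Step 4: the regret.** Define
$$F_k(j)=\mathbf 1\{j\text{ is live in phase }k\}\,\big(1-n_k(j)/n\big)\in[0,1].$$
At most $T/N=K/16$ arms ever receive $N$ or more pulls. The driving paths are Brownian under $Q$, so (3) gives
$$\frac1K\sum_j\mathbb E_QF_k(j)\ge1-\frac1{16}-\frac1{16}-\frac1K\ge\frac{13}{16}.$$

The law $Q$ does not depend on $(J_k,\chi_k)$. The average of $\kappa$ over $J_k$ is therefore $2\Delta^2n/K+1/16\le1/8$. By Jensen's inequality, the average of $\sqrt{\kappa/2}$ is at most $1/4$.

For good $\omega$, Lemma 9 and Pinsker's inequality give
$$\mathbb E_{P_\omega}F_k(J_k)\ge\mathbb E_QF_k(J_k)-\sqrt{\kappa/2}.$$
The right side is defined for all secrets, is at most 1, and does not depend on $\chi_k$. Let $\mathcal G$ be the event that $\omega$ is good and (5) holds. Averaging over $\omega$ and subtracting the two failure probabilities,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1\{\chi_k=1\}F_k(J_k)\big]\ge\frac12\Big(\frac{13}{16}-\frac14\Big)-\frac1{32}-\frac18=\frac18.$$

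Suppose that $\mathcal G$ holds, $\chi_k=1$ and $J_k$ is live. All traces and arm-specific terms have magnitude at most $\Delta/8$. So in phase $k$, arm $J_k$ has mean at least $3\Delta/4$ and every other arm has mean at most $\Delta/4$. Summing over phases,
$$\mathbb E[\mathbf 1_{\mathcal G}\,\mathrm{Reg}(T)]\ge L\cdot\frac{n\Delta}2\cdot\frac18=\frac{L\sqrt{Kn}}{128}\ge\frac{\sqrt{LKT}}{200}.$$

Finally, implement the environment's sampling kernels with independent uniform seeds. For some $(\omega,\beta)\in\mathcal G$ and some values of the seeds, the conditional expected regret is at least $\sqrt{LKT}/200$. Fixing them gives parameters of norm at most 1 and a deterministic context rule with $L$ phases and catalogue $\mathcal C$. ∎

### A.2 Supporting Lemmas for A.1

*Proof of Lemma 7.* For $\psi\neq0$, let $e=\psi/\|\psi\|$, and let $f$ be $e$ rotated by a right angle. Consider
$$d\psi=e\,dB+a(u)\,f\,\langle f,dY\rangle,\qquad\psi_0=(1,0).$$
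The coefficients are smooth in $\psi$ away from the origin. Hence there is a unique strong solution until $\|\psi\|$ leaves $(1/2,3/2)$.

Since $a^2=1$, we have $d[\psi]=(ee^\top+ff^\top)\,du=I_2\,du$. Itô's formula then gives $d\|\psi\|=dB+du/(2\|\psi\|)$. By pathwise uniqueness, $\|\psi\|=R$ up to time $\zeta$, whatever $a$ is.

Define
$$\nu=-\int\langle\psi,dY\rangle-\int\langle Y,d\psi\rangle,$$
and stop $(\nu,\psi)$ at $\zeta$. The integrands are bounded, so this is a martingale, and part 1 holds.

The product rule gives
$$d\big(\nu+\langle Y,\psi\rangle\big)=\sum_{j=1}^2d[Y_j,\psi_j]=a\|f\|^2\,du=a\,du,$$
which proves part 2.

The martingale $\int\langle\psi,dY\rangle=\int R\langle e,dY\rangle$ has quadratic variation $\int R^2du$. Its covariation with $\psi$ vanishes, because $e\perp f$ and $B$ is independent of $Y$. Therefore
$$d[\nu]=(R^2+\|Y\|^2)\,du,\qquad d[\nu,\psi]=-Y\,du,\qquad d[\psi]=I_2\,du,$$
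which proves part 3. ∎

*Proof of Lemma 8.* For each vector $\xi$, the process $\exp(\mathrm i\langle\xi,M\rangle+\frac12\xi^\top[M]\xi)$ is a bounded local martingale, so it has mean 1. Hence $\mathbb Ee^{\mathrm i\langle\xi,\beta\rangle}=\exp(\mathrm i\langle\xi,m\rangle-\frac12\xi^\top\Sigma\xi)$. ∎

## B Construction of the Catalogues

### B.1 Proof of Theorem 1

**Lemma 10.** *Let $r\ge3$ and $\ell,\Lambda\ge1$ be integers with $d_1=K\ge(2r^2\Lambda)^{2\ell}$. There is a $(\Lambda,(r-1)^{-\ell},\sqrt K)$-system in which every $x_i^k$ is $r$-sparse.*

*Proof.* We first build a bipartite graph between $K$ coordinates and $\Lambda K$ rows, in which every row has degree $r$ and every cycle is longer than $4\ell$.

Add rows one at a time. Join each new row to $r$ coordinates that have degree below $2r\Lambda$ and are at pairwise distance at least $4\ell$. Any new cycle then has length at least $4\ell+2$.

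Such coordinates can be chosen greedily. The total degree of the coordinates is below $r\Lambda K$, so more than $K/2$ of them have degree below $2r\Lambda$. At most $2(2r^2\Lambda)^{2\ell-1}$ coordinates lie within distance $4\ell-2$ of a given one. Earlier choices for the same row therefore exclude at most $2r(2r^2\Lambda)^{2\ell-1}\le K/2$ coordinates.

For a row $A$, let $x_A$ equal $r^{-1/2}$ on its neighbors and zero elsewhere. Let $w_A$ equal
$$r^{-1/2}\Big(\frac{-1}{r-1}\Big)^j$$
on the coordinates at distance $2j+1$ from $A$, for $0\le j<\ell$, and zero elsewhere. Then $\|x_A\|=1$, $\|w_A\|\le\sqrt K$ and $\langle x_A,w_A\rangle=1$.

Consider a row $A'$ at distance $2j+2\le2\ell$ from $A$. Exactly one of its neighbors is at distance $2j+1$ from $A$, since two would produce a cycle of length at most $4\ell$. Its other $r-1$ neighbors are at distance $2j+3$.

If $j<\ell-1$, their contributions cancel and $\langle x_{A'},w_A\rangle=0$. If $j=\ell-1$, the inner product has magnitude $r^{-1}(r-1)^{-(\ell-1)}\le(r-1)^{-\ell}$. More distant rows have inner product zero. Labeling the rows by $[\Lambda]\times[K]$ gives the system. ∎

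*Proof of Theorem 1.* Set
$$r=\min\{s-3,\ 1+\lfloor K^{1/25}\rfloor\},\qquad p=\log(r-1),$$
$$\lambda=\tfrac1{12}\sqrt{p\log K},\qquad\Lambda=\lfloor e^\lambda\rfloor,\qquad\ell=\lceil3\lambda/p\rceil.$$
For large $K$ we have $r\ge3$, so $\log(2r^2)\le5p$. Also $p\le\frac1{25}\log K$ and $\lambda\le\frac1{60}\log K$. Hence
$$2\ell\log(2r^2\Lambda)\le2\Big(\frac{3\lambda}p+1\Big)(5p+\lambda)=32\lambda+\frac{6\lambda^2}p+10p\le\Big(\frac8{15}+\frac1{24}+\frac25\Big)\log K<\log K.$$
Lemma 10 therefore gives a system with $\epsilon\le\Lambda^{-3}$ and $U=\sqrt K$.

Since $p\ge\log2$, the number $\Lambda$ outgrows every power of $\log K$, uniformly in $s$. So (2) holds for large $K$. Since $\Lambda\le K^{1/60}$, both $50\Lambda K^2$ and $K\Lambda^3U^2$ are at most $d^3$. Each catalogue vector has at most $r+3\le s$ nonzero entries.

Finally, for large $K$ we have $p\ge\frac1{30}\log s$ and $\log K\ge\frac12\log d$. Thus $\lambda\ge\frac1{100}\sqrt{\log s\log d}$, and Theorem 5 covers the stated range of $L$. ∎

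### B.2 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Let $\Lambda=\lfloor d_1^{1/4}/(250\sqrt{\log d})\rfloor$. Draw the vectors $x_i^k$ independently and uniformly from $\{\pm d_1^{-1/2}\}^{d_1}$, and set $w_i^k=x_i^k$. By Hoeffding's inequality and a union bound over pairs, with positive probability they form a system with $U=1$ and $\epsilon=2\sqrt{\log(\Lambda K)/d_1}$.

For large $C$, the assumption $d_1\ge C\log^6d$ gives $\Lambda\ge1200\log(8K)$ and $\log(64\Lambda K)\le3\log d$. Therefore
$$\epsilon\Lambda^2\sqrt{\log(64\Lambda K)}\le6/250^2<10^{-4},$$
and (2) holds. Both $50\Lambda K^2$ and $K\Lambda^3$ are at most $d^3$, so Theorem 5 applies. ∎

*Proof of Corollary 3.* Take $d_1=K=d/4$ and the largest permitted $L$ in Theorem 2, or in Theorem 1 with $s=6$. By (4) and (5), the hard instances satisfy $\|\phi\|^2\le1/32+K\Delta^2/64\le1/16$. Halving the embedded features and doubling $\phi$ puts both in the unit ball without changing any reward. ∎

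## C Proof of Proposition 6

Let $\hat\phi$ be the ridge estimate with regularizer 1, and let $\mathbf M$ be its design matrix. Write $\mathbf V$ for the shared diagonal block, $\mathbf W_i$ for the diagonal block of arm $i$, and $\mathbf B_i$ for the block between them. Put
$$\mathbf S=\mathbf V-\sum_i\mathbf B_i\mathbf W_i^{-1}\mathbf B_i^\top,\qquad\bar x_i=x_i-\mathbf B_i\mathbf W_i^{-1}z_i.$$
The algorithm pulls an arm maximizing
$$\langle\mathcal P(i,x_i,z_i),\hat\phi\rangle+\gamma_1\|\bar x_i\|_{\mathbf S^{-1}}+\gamma_2\|z_i\|_{\mathbf W_i^{-1}},$$
where $\gamma_1=C'\sqrt{d\log T}$, $\gamma_2=C'\sqrt{d_2\log(KT)}$, and $C'$ is a large universal constant.

Let $\xi_i=\sum z_{i,t}\eta_t-\beta_i$, where the sum is over past pulls of arm $i$. The normal equations give
$$\langle\mathcal P(i,x_i,z_i),\hat\phi-\phi\rangle=\langle\bar x_i,\hat\theta-\theta\rangle+z_i^\top\mathbf W_i^{-1}\xi_i.$$

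For predictable vectors $y_t$ and $\mathbf A=I+\sum y_ty_t^\top$, Theorem 1 of Abbasi-Yadkori et al. (2011) gives $\|\sum y_t\eta_t\|^2_{\mathbf A^{-1}}\le\log\det\mathbf A+2\log(1/\delta)$ at all times, with probability at least $1-\delta$. Apply it to $\mathbf M$ and to each $\mathbf W_i$, and use $\|\phi\|^2\le K+1$. With probability at least $1-1/T$, at all times and for all arms,
$$\|\hat\theta-\theta\|_{\mathbf S}\le\|\hat\phi-\phi\|_{\mathbf M}\le\gamma_1,\qquad\|\xi_i\|_{\mathbf W_i^{-1}}\le\gamma_2.$$
On this event, the regret of each round is at most twice the bonus of the pulled arm.

For that arm, write $p_t=\|\bar x\|^2_{\mathbf S^{-1}}$ and $p'_t=\|z\|^2_{\mathbf W_i^{-1}}\le1$. Block inversion gives $p_t+p'_t=\|\mathcal P(i,x,z)\|^2_{\mathbf M^{-1}}\le2$. The pull multiplies $\det\mathbf W_i$ by $1+p'_t$. Since $\det\mathbf M=\det\mathbf S\prod_i\det\mathbf W_i$, it multiplies $\det\mathbf S$ by $1+p_t/(1+p'_t)\ge1+p_t/2$.

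The matrices $\mathbf S$ and $\mathbf W_i$ all lie between $I$ and $(1+T)I$. Hence
$$\sum_tp_t\le4d_1\log(1+T),\qquad\sum_tp'_t\le2d_2K\log(1+T).$$
By Cauchy–Schwarz, the expected regret is $O\big((\sqrt{d_1dT}+d_2\sqrt{KT})\log(KT)\big)$. Since $d_2K\le d$, this proves the claim. ∎
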